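\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Product Rule for Breakdown Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A composite estimator summarizes each block of a data set with one estimator, and then summarizes the summaries with another. Tang and Phillips proved that, under natural conditions, the two breakdown points multiply. We give a simpler proof of their theorem. In place of tracking how far a contaminated sample can move each estimate, we take a whole family of samples and ask only which positions are unbounded over it. The lower bound is then a two-sentence count, and the upper bound is a single substitution. The same argument covers any number of levels and gives sharp finite sample bounds, which Tang and Phillips left open.
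\end{abstract}

\section{Introduction}

Large data sets are often summarized in stages. Readings are reduced to one value per sensor, sensors to one value per site, and so on. Even if every stage uses a robust estimator, one needs to know how many bad readings the process as a whole can absorb. The usual measure is the \emph{breakdown point}~\cite{Ham71,DH83}, roughly the share of the data that an adversary must control to make the answer unbounded.

\paragraph{Composite Estimators.}
Given $n$ blocks $P_1,\dots,P_n$ of $k$ points each, the $E_1$-$E_2$ estimator returns $E_2(E_1(P_1),\dots,E_1(P_n))$. Its breakdown point has been studied in several settings.
\begin{itemize}
\item Rousseeuw and Bassett~\cite{RB90} found that the remedian, an $L$-level median of medians with odd block size $k$, has breakdown point $(\lceil k/2\rceil/k)^L$; see also Labo~\cite{Lab24}.
\item Tang and Phillips~\cite{TP16} treat arbitrary estimators between metric spaces. They introduce the onto-breakdown point and use it to prove the product rule $\beta=\beta_1\beta_2$.
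\item Aaron, Cholaquidis, Fraiman, and Ghattas~\cite{ACFG18} study the breakdown of two-level estimators when the outliers fall into blocks at random.
\end{itemize}
The proof in~\cite{TP16} is the only one we know of the general rule. Most of it is spent carrying explicit distance bounds from the data to the block estimates, and from there to the output. We show that this is unnecessary.

\subsection{An Example of the Argument}

Let a data set with $11$ blocks of $11$ numbers vary in any way that makes the median of the block medians unbounded. Then at least $6$ of the block medians are unbounded. Each of them has at least $6$ unbounded inputs, so at least $36$ data positions are unbounded. We never had to say what counts as an outlier, or how far any estimate moved. The argument works unchanged for arbitrary estimators.

Its ingredients are familiar. Separating the observations that diverge from those that stay bounded is a common step in breakdown calculations. The count is the one behind the remedian, and similar counts are standard for composed Boolean functions~\cite{Tal12}. What we add is the observation that these two ingredients suffice for the general lower bound. The attack behind our upper bound is that of~\cite{TP16}, in a shorter form.

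\subsection{Main Results}

\begin{itemize}
\item In Subsection~\ref{sec:def}, we express the breakdown point of~\cite{TP16} as a number of unbounded positions (Lemma~\ref{lem}).
\item In Subsection~\ref{sec:two}, we prove their main theorem at full strength (Theorem~\ref{thm:main}). The complete proof consists of Lemma~\ref{lem} and Theorems~\ref{thm:lower} and~\ref{thm:main}, and uses no outside result.
\item In Subsection~\ref{sec:multi}, we extend the proof to any depth.
\item In Section~\ref{sec:app}, we read off finite sample bounds and show that they are attained.
\end{itemize}

\section{Robustness of Composite Estimators}

\subsection{Definitions of Breakdown Points}
\label{sec:def}

Let $(\mathscr{X},d)$ and $(\mathscr{X}',d')$ be metric spaces. At each sample size $N$, an \emph{estimator} is a map $T:\mathscr{A}\to\mathscr{X}'$ on a nonempty set $\mathscr{A}\subset\mathscr{X}^N$ of \emph{samples}. An estimator \emph{on multisets} is one whose domain and values are unaffected by reordering the entries. Intersections and differences of samples are taken as multisets. The first two definitions below are those of~\cite{TP16}.

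\paragraph{Breakdown Point.}
For a sample $X$ and $G>0$, let
\[
B(X,G)=\{x'\in\mathscr{X}\mid \textstyle\max_{x\in X}d(x',x)\le G\}.
\]
Let $M$ be the set of integers $m\in[0,N]$ such that, for all $X$ and $G$, the estimator $T$ is bounded on the samples with at most $m$ entries outside $B(X,G)$. The \emph{finite sample breakdown point} is $g_T(N)=\max M$, or $0$ if $M$ is empty. The \emph{asymptotic breakdown point} is $\lim_{N\to\infty} g_T(N)/N$, when this exists.

\paragraph{Onto-Breakdown Point.}
For an estimator on multisets, $f_T(N)$ is the least $m$, if there is one, with the following property: for every sample $X$ and every $y\in\mathscr{X}'$, some sample $X'$ has $|X\cap X'|=N-m$ and $T(X')=y$.

\paragraph{Unbounded Positions.}
A \emph{family} is any set $F\subset\mathscr{A}$. It \emph{breaks} $T$ if $T(F)$ is unbounded. Position $j\in\{1,\dots,N\}$ is \emph{unbounded} in $F$ if the $j$th entries of the members of $F$ form an unbounded set. Define
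\[
b_T(N)=\text{the least number of unbounded positions in a family that breaks $T$},
\]
with $b_T(N)=\infty$ if no family does.

\begin{lemma}\label{lem}
An integer $m\in[0,N]$ lies outside $M$ if and only if $b_T(N)\le m$. Hence $g_T(N)\le b_T(N)$, and $g_T(N)=\max\{b_T(N)-1,0\}$ whenever $b_T(N)$ is finite.
\end{lemma}

\begin{proof}
If $m\notin M$, then $T$ is unbounded on the samples with at most $m$ entries outside some bounded set $B(X,G)$. Divide these samples into finitely many families according to which positions lie outside that set. One of the families breaks $T$, and it has at most $m$ unbounded positions.

Conversely, suppose a family with at most $m$ unbounded positions breaks $T$. For any $X$ and large enough $G$, the set $B(X,G)$ contains all entries in the other positions, so $m\notin M$.
\end{proof}

\subsection{$E_1$-$E_2$ Estimators, and the Product Rule}
\label{sec:two}

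Let $E_1$ and $E_2$ be estimators on multisets. The first takes data in $\mathscr{X}_1$ to values in $\mathscr{X}_2$. The second takes data in $\mathscr{X}_2$ to values in $\mathscr{X}_2'$, and accepts every nonempty finite multiset of values of $E_1$. Their composite is
\[
E(P_1,\dots,P_n)=E_2\big(E_1(P_1),\dots,E_1(P_n)\big),
\]
where each block $P_i$ is a sample of size $k$ for $E_1$. As in the proofs of~\cite{TP16}, the division into blocks is part of the data, so a sample for $E$ has $nk$ positions arranged in $n$ blocks. We abbreviate $g_1=g_{E_1}(k)$, $g_2=g_{E_2}(n)$ and $g_E=g_E(nk)$, and likewise for $b$ and $f$. We read $0\cdot\infty$ as $0$.

\begin{theorem}\label{thm:lower}
For all $E_1$, $E_2$, $n$ and $k$, we have $b_E\ge b_1b_2$.
\end{theorem}

\begin{proof}
If a family breaks $E$, then its tuples $(E_1(P_1),\dots,E_1(P_n))$ form a family that breaks $E_2$, so $E_1(P_i)$ is unbounded for at least $b_2$ indices $i$. For each such $i$ the blocks $P_i$ form a family that breaks $E_1$, so block $i$ has at least $b_1$ unbounded positions.
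\end{proof}

\begin{remark}\label{rem:lower}
If $g_1,g_2\ge1$, then Lemma~\ref{lem} gives $b_1\ge g_1+1$ and $b_2\ge g_2+1$, so $b_E\ge(g_1+1)(g_2+1)$. This implies the bound $g_E\ge g_1g_2$ of~\cite[Theorem 1]{TP16}, which is trivial when $g_1g_2=0$.
\end{remark}

We can now prove the main theorem of Tang and Phillips.

\begin{theorem}[{\cite[Theorem 2]{TP16}}]\label{thm:main}
Suppose that for every $n$ there is a sample $X$ of size $n$ for $E_2$ such that
\begin{equation}\label{eq:cond}
E_2\text{ is unbounded on the samples $X'$ of size $n$ with }|X'\setminus X|=g_{E_2}(n)+1.
\end{equation}
Suppose also that
\[
\lim_{k\to\infty}\frac{g_{E_1}(k)}{k}=\lim_{k\to\infty}\frac{f_{E_1}(k)}{k}=\beta_1
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{g_{E_2}(n)}{n}=\beta_2 .
\]
Then $\beta=\lim_{n,k\to\infty}g_E(nk)/(nk)$ exists and equals $\beta_1\beta_2$.
\end{theorem}

\begin{proof}
Fix any sample $Q$ of size $k$ for $E_1$. By the definition of $f_1$, we can choose for each $y\in\mathscr{X}_2$ a block $s(y)$ with $E_1(s(y))=y$, ordered so that all entries after the first $f_1$ belong to $Q$. Similarly, order each $X'$ in~\eqref{eq:cond} so that all entries after the first $g_2+1$ belong to $X$.

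Substituting $s(y)$ for every entry $y$ of every such $X'$ gives a family that breaks $E$. Outside the first $f_1$ positions of the first $g_2+1$ blocks, all its entries lie in the finite set $Q\cup\bigcup_{x\in X}s(x)$. Therefore
\begin{equation}\label{eq:upper}
b_E\le f_1(g_2+1).
\end{equation}
Together with Lemma~\ref{lem} and Theorem~\ref{thm:lower}, this gives
\[
g_1g_2-1\;\le\; b_E-1\;\le\; g_E\;\le\; b_E\;\le\; f_1(g_2+1).
\]
After division by $nk$, both ends tend to $\beta_1\beta_2$.
\end{proof}

\begin{remark}
The statement in~\cite{TP16} also assumes that $E_1$ is onto, which is automatic once $f_1$ is defined. Their form of~\eqref{eq:cond} quantifies over one more constant, $G_1$, which does not occur in the rest of the condition. The hypotheses are otherwise the same.
\end{remark}

\subsection{Composition over Many Levels}
\label{sec:multi}

Now let $E$ be the composite of estimators $E_1,\dots,E_L$ on multisets. Here $E_1$ is applied to blocks of $k_1$ data points, and each later $E_\ell$ to blocks of $k_\ell$ outputs of $E_{\ell-1}$. The spaces and domains of consecutive levels match as in Subsection~\ref{sec:two}. We write $g_\ell$, $f_\ell$ and $b_\ell$ for the quantities of $E_\ell$ at size $k_\ell$. The case $L=3$ of the next result is~\cite[Theorem 3]{TP16}.

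\begin{theorem}
Suppose that $E_L$ satisfies the condition~\eqref{eq:cond} at every size, that $g_\ell/k_\ell\to\beta_\ell$ for all $\ell$, and that $f_\ell/k_\ell\to\beta_\ell$ for $\ell<L$. Then $g_E/(k_1\cdots k_L)\to\beta_1\cdots\beta_L$ as $k_1,\dots,k_L\to\infty$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:lower} never reorders a sample, so it also applies when the inner estimator is itself a composite. By induction, $b_E\ge b_1\cdots b_L\ge g_1\cdots g_L$.

Call a position of a family \emph{free} if it takes infinitely many values. After reordering, \eqref{eq:cond} gives a family that breaks $E_L$ and has at most $g_L+1$ free positions. Choose a map $s_\ell$ for $E_\ell$ as in the proof of Theorem~\ref{thm:main}, and substitute $s_{L-1},\dots,s_1$ in turn. Under $s_\ell$, a free position yields at most $f_\ell$ free positions, and any other position yields none. The final family breaks $E$, and its unbounded positions are free, so $b_E\le f_1\cdots f_{L-1}(g_L+1)$. Lemma~\ref{lem} gives $b_E-1\le g_E\le b_E$, and we divide by $k_1\cdots k_L$.
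\end{proof}

\section{Applications}
\label{sec:app}

The two applications below are by-products of the proof. The product rule does not depend on them.

\subsection{Application 1 : Composing Percentiles}
\label{sec:perc}

Let $T_r$ return the $r$th smallest of $N$ real numbers. If $T_r$ is unbounded below on a family, then at least $r$ positions are unbounded below. Otherwise $N+1-r$ positions would have a common lower bound, and it would bound $T_r$ as well. In the same way, if $T_r$ is unbounded above, then so are at least $N+1-r$ positions. Both counts are attained by moving that many entries of the zero sample towards $-\infty$ or $+\infty$. So $b_{T_r}(N)=\min\{r,N+1-r\}$, and $T_r$ satisfies~\eqref{eq:cond}.

Now take $E_1=T_r$ and $E_2=T_t$. Counting as in Theorem~\ref{thm:lower}, separately in each direction, gives the lower bound in
\begin{equation}\label{eq:perc}
b_E=\min\{rt,\ (k+1-r)(n+1-t)\}.
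\end{equation}
Equality follows by moving $r$ entries in each of $t$ blocks towards $-\infty$, or $k+1-r$ entries in each of $n+1-t$ blocks towards $+\infty$. For the $25$th and $75$th percentiles this recovers the value $\beta=3/16$ noted in~\cite{TP16}.

We will also use that
\begin{equation}\label{eq:f}
f_{T_r}(k)=k+1-r\qquad\text{when } 2\le r\le k+1-r.
\end{equation}
At least this many changes are needed to raise $T_r$ above the maximum of a sample. Conversely, given $X$ and $y$, keep $r-1$ entries of $X$, including a copy of $y$ if there is one, and otherwise add $y$ as a new entry. Fill the remaining places with numbers that do not occur in $X$, so that one copy of $y$ has $r-1$ entries before it and $k-r$ after it in sorted order. The kept entries fit on either side, since $r-1\le k-r$.

\subsection{Application 2 : Sharp Finite Sample Bounds}

Suppose that~\eqref{eq:cond} holds and $f_1=g_1+C$ for a positive integer $C$. Tang and Phillips note that $g_1g_2\le g_E\le(g_1+C)(g_2+1)$, and ask for a tight bound. When $g_1,g_2\ge1$, Remark~\ref{rem:lower}, inequality~\eqref{eq:upper} and Lemma~\ref{lem} give
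\begin{equation}\label{eq:sharp}
(g_1+1)(g_2+1)-1\;\le\; g_E\;\le\;(g_1+C)(g_2+1)-1 .
\end{equation}
For $C=1$ this is an exact formula. For instance, the median of medians with $n=k=11$ has $g_E=35$, where the earlier bounds give $25\le g_E\le36$.

Both ends of~\eqref{eq:sharp} are attained for all positive integers $g_1$, $g_2$ and $C$. Take $k=2g_1+C$ and $E_1=T_{g_1+1}$. By Subsection~\ref{sec:perc}, this estimator has the prescribed $g_1$ and has $f_1=g_1+C$. For large $n$, both $E_2=T_{g_2+1}$ and $E_2=T_{n-g_2}$ have the prescribed $g_2$, and by~\eqref{eq:perc} the first attains the lower end and the second the upper end.

\section{Discussion}

\paragraph{Where the proof gets simpler.}
The lower bound in~\cite{TP16} compares a perturbed data set with a reference one. It bounds the number of heavily contaminated blocks by contradiction and obtains a radius for each remaining block. It then combines those radii with the diameter of the block estimates, and controls a second index set defined by the combined radius. All this is needed because the meaning of ``outlier'' depends on a center and a radius, which change from level to level. Being unbounded over a family has no parameters, and means the same for an output of $E_1$ as for an input of $E_2$. So radii occur only in Lemma~\ref{lem}, which concerns a single estimator. In the upper bound, one fixed map $s$ replaces the two steps of lifting a reference sample and then modifying its blocks.

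\paragraph{The condition on $E_2$ is needed.}
The hypothesis~\eqref{eq:cond} cannot be dropped, as a variant of the reciprocal-median example in~\cite{TP16} shows. Let $\operatorname{med}=T_{\lceil N/2\rceil}$, give $\mathscr{X}_2=(0,\infty)$ its usual metric, and take $E_1=\exp\circ\operatorname{med}$ and $E_2=\log\circ\operatorname{med}$. By Subsection~\ref{sec:perc}, $b_1=f_1=k+1-\lceil k/2\rceil$ for $k\ge3$, so $\beta_1=1/2$. Since $E_2$ is unbounded on $(0,1]^n$, we have $\beta_2=0$. But $E$ is the median of medians, so $\beta=1/4$ by~\eqref{eq:perc}.

\paragraph{Blocks of different sizes.}
Let block $i$ have size $k_i$, and assume that~\eqref{eq:cond} holds and each $f_{E_1}(k_i)$ is defined. The proof of Theorem~\ref{thm:lower} shows that $b_E$ is at least the sum of the $b_2$ smallest numbers $b_{E_1}(k_i)$; a bound of this kind is stated in~\cite{TP16}. For an upper bound, number the blocks in increasing order of $f_{E_1}(k_i)$ and use one map $s$ for each block size. The proof of~\eqref{eq:upper} then shows that $b_E$ is at most the sum of the $g_2+1$ smallest numbers $f_{E_1}(k_i)$.

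\end{document}
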